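# Local least squares approximation at the sample complexity of the tangent space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a function from random point values in a neighbourhood of a nonlinear model class. When this neighbourhood is a manifold of positive local reach, Trunschke bounded its sample complexity by a tangential term and a normal term weighted with the curvature. The normal term grows with the ambient dimension, which is exponentially large for tensor networks.

We show that this term cannot be removed from the restricted isometry property, but that it can be removed from the sample complexity. If the tangent space has dimension $d$ and variation constant $K$, then a gradient method that reuses a single sample of size $O(K\log d)$ is quasi-optimal in $L^2$ on neighbourhoods as large as the reach. A suitable sampling density gives $O(d\log d)$ points in every ambient dimension. For independent samples, this order is optimal.

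**Key words.** least squares approximation · sample complexity · positive reach · sample reuse · tensor networks

**AMS subject classifications.** 15A69 · 41A30 · 62J02 · 65Y20

## 1 Introduction

Weighted least squares in a linear space of dimension $d$ is quasi-optimal with $O(K\log d)$ independent sample points, where the variation constant $K$ is of order $d$ for a good sampling density [CM17]. For nonlinear model classes, comparable guarantees are usually derived from a restricted isometry property (RIP). The sample size is then governed by the variation constant of a set of differences of model functions [EST22, ACD23]. For tensor networks this constant equals that of the full tensor space [Tru22].

Trunschke [Tru22] therefore restricts the model class to a ball of radius $r$ around the best approximation. For a $d$-dimensional manifold of local reach $R\ge r$ in a space of dimension $D$, his main theorem bounds the variation constant by a quantity of order at least $d+(r/R)^2D$. The curse of dimensionality thus disappears only on exponentially small balls.

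Later results have related limitations. In [TNE23], the RIP is transferred from the tangent space to sufficiently small neighbourhoods. The bound of [FXZT26] for isotropic heavy-tailed designs again contains the product of a dimension and a squared radius. For tanh networks, [GT26] proves stability with linearly many points, with an unquantified constant. The natural gradient method of [GNT24] needs only tangential variation constants, but draws new points in every step, so its sample size grows with the desired accuracy.

We obtain a bound that depends on neither the ambient dimension nor the accuracy. It improves on [Tru22] in three ways.

- Under the hypotheses of [Tru22, Theorem 14], Theorem 10.1 shows that $n\ge CK\log(d/p)$ points suffice for failure probability $p$, where $K$ is the variation constant of the tangent space alone. The error is bounded by $1+C\sqrt{K\log(1/p)/n}$ times the best approximation error in $L^2$, rather than in a weighted supremum norm.
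- The best approximation need not be known in order to choose the neighbourhood or the density. An initial guess within a fixed fraction of the reach is enough, and there is a global version without any initial guess (Theorems 10.2 and 10.3). All three statements follow from Theorem 5, which does not require a manifold.
- Theorem 11 shows that no estimator achieves a smaller order of sample size. Proposition 3 shows that this order cannot be reached through the RIP.

Our estimator is a descent method, as advocated in [Tru22, Section 4], and not the global minimiser of the empirical error. Its guarantee holds with high probability for each fixed target function.

Several ingredients are known. The gradient step and its variance bound are taken from [GNT24], and contraction along independent batches is the idea of the golfing scheme [Gro11]. Limiting the dependence on reused data by randomisation comes from adaptive data analysis [DFH+15]. The final selection rule is the generalised median of [HS16]. What is new is the way in which the local geometry lets one finite sample serve infinitely many scales.

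**Setting.** Let $\rho$ be a probability measure on $Y$ and let $\|\cdot\|$ be the norm of the real space $L^2(Y,\rho)$. A weight function is a function $w>0$ with $\int w^{-1}\,\mathrm d\rho=1$. The unknown $u\in L^2$ is evaluated at independent points $y^1,\dots,y^n$ with law $w^{-1}\rho$. We write $u_{\mathcal M}$ for a best approximation of $u$ in a model class $\mathcal M$, and assume that $(v,y)\mapsto v(y)$ is measurable on $\mathcal M\times Y$. The RIP on a set $A$, with parameter $\delta\in(0,1)$, states that
$$
(1-\delta)\|a\|^2\le\|a\|_{\boldsymbol y}^2:=\frac1n\sum_{i=1}^n w(y^i)a(y^i)^2\le(1+\delta)\|a\|^2\qquad\forall a\in A. \tag{1}
$$
The *variation function* of $A$ is $\mathfrak K_A(y):=\sup_{a\in A\setminus\{0\}}a(y)^2/\|a\|^2$. Its *variation constant* is $\|w\mathfrak K_A\|_{L^\infty}$, which is at least $\int\mathfrak K_A\,\mathrm d\rho$. A linear space $T$ with orthonormal basis $b_1,\dots,b_d$ has $\mathfrak K_T=\sum_lb_l^2$. Its variation constant $K$ is at least $d$, and
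$$
w^{-1}=\tfrac12(1+\mathfrak K_T/d)\qquad\text{gives}\qquad K\le2d. \tag{2}
$$

**Structure.** Section 2 recalls the bound of [Tru22] and shows that its normal term is necessary for the RIP. Section 3 introduces the estimator, proves the error bound and applies it to manifolds and tensor trains. Section 4 discusses open questions. Two proofs are deferred to the appendices.

**Notation.** We write $[d]=\{1,\dots,d\}$, and $B(v,r)$ and $\bar B(v,r)$ for open and closed balls. Manifolds are embedded, of class $C^1$ and without boundary, and $\mathbb T_v\mathcal M$ is the tangent space at $v$. The letter $C$ denotes absolute constants, which we do not optimise.

## 2 Limits of the restricted isometry property

**Definition 1** ([Fed59]). The local reach $\operatorname{rch}(\mathcal M,v)$ is the supremum of all $R$ such that every point of $B(v,R)$ has a unique nearest point in $\mathcal M$.

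**Theorem 2** (Theorem 14 in [Tru22]). *Let $\mathcal N\subseteq\mathcal M\cap B(u_{\mathcal M},r)$ be a manifold with $R:=\operatorname{rch}(\mathcal N,u_{\mathcal M})\ge r$. Let $T$ be its tangent space at $u_{\mathcal M}$ and $T^\perp$ the orthogonal complement in the span of $\mathcal N$. Then*
$$
\mathfrak K_{\{u_{\mathcal M}\}-\mathcal N}\le\Big(\sqrt{\mathfrak K_T}+\frac r{2R}\sqrt{\mathfrak K_{T^\perp}}\Big)^2 .
$$

In [Tru22], this estimate controls the probability of the RIP on $\{u_{\mathcal M}\}-\mathcal N$, which in turn bounds the least squares error by a multiple of $\|\sqrt w(u-u_{\mathcal M})\|_{L^\infty}$. If $\mathcal N$ spans a space of dimension $D$, the right-hand side has integral at least $d+(r/2R)^2(D-d)$.

The second summand is unavoidable even for rank-one matrices. In the next proposition, $d=2q-1$, $D=q^2$, and the local reach of $\mathcal M$ is at least $1/6$ (see Example 13). The proof uses the kind of spike that motivates incoherence assumptions in matrix completion [CT10].

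**Proposition 3.** *Let $\rho$ be uniform on $[q]^2$, let $\mathcal M$ be the set of matrices of rank at most one, and let $\mathcal N=\mathcal M\cap B(1,r)$ with $r\le1/6$. Let $w$ be any weight function. If $n\le(1-\delta)r^2q^2/32$, then the lower inequality in (1) fails for $A=\{1\}-\mathcal N$ with probability at least $1/2$.*

*Proof.* Some row, say the first, has sampling probability at most $1/q$. Let $I$ be the set of columns in which this row has been sampled. With $\lambda=r\sqrt q/2$, define the rank-one matrix
$$
v(i,j):=\frac{1+\lambda\mathbf 1_{i=1}}{1+\lambda\mathbf 1_{j\in I}} .
$$
In the first row, $v-1$ vanishes on $I$ and equals $\lambda$ elsewhere. In the other rows, $|v-1|\le\mathbf 1_{j\in I}$. Hence $(v(y^l)-1)^2$ is bounded by the indicator that the column of $y^l$ lies in $I_l$, the set $I$ formed without the $l$th point. Since $I_l\subseteq I$ is independent of $y^l$,
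$$
\mathbb E\|v-1\|_{\boldsymbol y}^2\le\mathbb E|I|/q\le n/q^2 .
$$
By Markov's inequality, $\|v-1\|_{\boldsymbol y}^2+|I|/q\le(1-\delta)r^2/8$ with probability at least $1/2$. On this event,
$$
\frac{r^2}8<\frac{r^2}4\Big(1-\frac{|I|}q\Big)\le\|v-1\|^2\le\frac{r^2}4+\frac{|I|}q<r^2 .
$$
Thus $v\in\mathcal N$ and $\|v-1\|_{\boldsymbol y}^2<(1-\delta)\|v-1\|^2$. ∎

## 3 Reduction to the tangent space

The matrix in Proposition 3 is tailored to the sample. We now construct an iteration that is unlikely ever to visit such an element.

Let $\mathcal N\subseteq L^2$ be a compact model class of diameter at most $\Delta$. Its span may have infinite dimension. Let $T\subseteq L^2$ be a linear space of dimension $d\ge1$, with variation constant $K<\infty$ and orthogonal projection $P$.

**Definition 4.** Let $u^\star\in\mathcal N$, $L\ge1$ and $0<\tau\le\Delta$. We call $\mathcal N$ *$L$-transversal* at $u^\star$ if
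$$
\|v-u^\star\|\le L\|P(v-u^\star)\|\qquad\forall v\in\mathcal N .
$$
We call $\mathcal N$ *$\tau$-flat* at $u^\star$ if there is a finite-dimensional linear space $S$ such that
$$
\operatorname{dist}(v-u^\star,S)\le\frac{\|v-u^\star\|^2}\tau\quad\text{and}\quad\operatorname{dist}(u^\star+s,\mathcal N)\le\frac{\|s\|^2}\tau\qquad\forall v\in\mathcal N,\ s\in S .
$$

Fix a Borel map $F:T\to\mathcal N$ with $F(t)\in\arg\min_{v\in\mathcal N}\|Pv-t\|$. It exists by measurable selection and requires no values of $u$. When $T$ is a tangent space, it is locally the orthographic retraction of [AM12]. For a batch $\boldsymbol z=(z^1,\dots,z^m)$ of sample points, define
$$
P_{\boldsymbol z}f:=\sum_{l=1}^d\Big(\frac1m\sum_{i=1}^mw(z^i)f(z^i)b_l(z^i)\Big)b_l,\qquad
\Phi_{\boldsymbol z}(t):=PF(t)+P_{\boldsymbol z}\big(u-F(t)\big).
$$
The map $\Phi_{\boldsymbol z}$ performs a gradient step along $T$ for the empirical squared error on the batch. For fixed $f\in L^2$ we have $\mathbb EP_{\boldsymbol z}f=Pf$, and independence gives
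$$
\mathbb E\|(P-P_{\boldsymbol z})f\|^2\le\frac1m\int w\,\mathfrak K_Tf^2\,\mathrm d\rho\le\frac Km\|f\|^2 . \tag{3}
$$

**Algorithm.** The parameters are $L$, $\Delta$, a failure probability $p\in(0,\frac12]$ and a number of epochs $J\in\mathbb N\cup\{\infty\}$. Put $\sigma_j:=2^{-j}\Delta$ and $\sigma_\infty:=0$.

1. From the first half of the sample, form $k:=\lfloor n/(2m)\rfloor$ disjoint batches of size $m:=\lceil16L^2K\rceil$. Let $\Psi:=\Phi_{\boldsymbol z_k}\circ\dots\circ\Phi_{\boldsymbol z_1}$ and choose any $t_0\in P\mathcal N$.
2. For $0\le j<J$, draw $\xi_j$ independently and uniformly from the unit ball of $T$ and compute $t':=\Psi(t_j+d\sigma_j\xi_j)$. Set $t_{j+1}:=t'$ if $\|t'-t_j\|\le2\sigma_j$, and $t_{j+1}:=t_j$ otherwise. For $J=\infty$, let $t_\infty$ be the limit of this Cauchy sequence.
3. From the second half, form $k':=\lceil60\log(1/p)\rceil$ disjoint batches of size $m':=\lfloor n/(2k')\rfloor$. Set $x_0:=t_J$ and $x_i:=\Phi_{\boldsymbol z_i'}(x_{i-1})$ for $i\in[k']$.
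4. Among $x_1,\dots,x_{k'}$, choose the centre $\hat x$ of a smallest closed ball containing more than half of these points. Return $\hat u:=F(\hat x)$.

The algorithm does not use $u^\star$, $S$ or $\tau$, and all epochs in step 2 use the same function values.

**Theorem 5.** *There are absolute constants $C_1,C_2$ with the following property. Let $u\in L^2$, let $\mathcal N$ be $L$-transversal and $\tau$-flat at $u^\star$, and put $\Lambda:=1+\log(L\Delta/\tau)$. If*
$$
n\ge C_1L^2K\log(d\Lambda/p), \tag{4}
$$
*then, with probability at least $1-p$,*
$$
\|\hat u-u^\star\|\le2L\|P(u-u^\star)\|+C_2L^2\sqrt{\frac{K\log(1/p)}n}\,\Big(\|u-u^\star\|+2^{-J}\Delta\Big). \tag{5}
$$
*For $J=\infty$, this implies $\|u-\hat u\|\le(1+3L)\|u-u^\star\|$.*

In the proof and in the three lemmas that follow it, we assume the hypotheses of the theorem and write $t^\star:=Pu^\star$ and $\varepsilon:=\|u-u^\star\|$.

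*Proof.* Fix $\bar\varepsilon>\varepsilon+\sigma_J$. By Lemma 8, $\|x_0-t^\star\|\le1000\bar\varepsilon/p$ with probability at least $1-p/2$. We condition on such an outcome of steps 1 and 2, which are independent of the remaining batches. For large $C_1$ we have $m'\ge m$, and $\kappa:=\sqrt{K/m'}$ satisfies both $\kappa\le1/(4L)$ and $\kappa\le C\sqrt{K\log(1/p)/n}$.

By definition of the step, $x_{i+1}-Pu=(P-P_{\boldsymbol z'_{i+1}})(F(x_i)-u)$. Lemma 6 gives
$$
\|F(x_i)-u\|\le2L\|x_i-t^\star\|+\varepsilon\le2L\|x_i-Pu\|+3L\varepsilon .
$$
Put $\theta:=24\kappa L\bar\varepsilon$ and $V_i:=1+\|x_i-Pu\|/\theta$. Then (3) yields
$$
\mathbb EV_1\le85/p\qquad\text{and}\qquad\mathbb E[V_{i+1}\mid x_1,\dots,x_i]\le\tfrac12V_i+\tfrac58\le\gamma_iV_i ,
$$
where $\gamma_i:=5/8$ if $V_i>5$ and $\gamma_i:=9/8$ otherwise. Hence $V_i\prod_{l<i}\gamma_l^{-1}$ is a supermartingale. Since $V_{k'}\ge\gamma_{k'}^{-1}$, it follows that $\mathbb E\prod_{l\le k'}\gamma_l^{-1}\le85/p$. If at least half of the $V_i$ exceed $5$, this product is at least $(64/45)^{k'/2}\ge p^{-10}$. That event therefore has probability at most $85p^9\le p/2$.

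Otherwise, more than half of the $x_i$ lie within $4\theta$ of $Pu$. The ball selected in step 4 then has radius at most $8\theta$ and contains one of these points, so $\|\hat x-Pu\|\le12\theta$. By Lemma 6,
$$
\|\hat u-u^\star\|\le2L\|\hat x-t^\star\|\le2L\|P(u-u^\star)\|+576\,\kappa L^2\bar\varepsilon .
$$
Letting $\bar\varepsilon$ decrease to $\varepsilon+\sigma_J$ proves (5). The last assertion follows by taking $C_1\ge C_2^2$. ∎

It remains to analyse step 2. The first lemma linearises $F$ at $t^\star$.

**Lemma 6.** *There is a linear map $A:T\to S$ of norm at most $L$ such that, for all $h\in T$,*
$$
\|F(t^\star+h)-u^\star\|\le2L\|h\|\qquad\text{and}\qquad\|F(t^\star+h)-u^\star-Ah\|\le10L^2\tau^{-1/2}\|h\|^{3/2}.
$$

*Proof.* Translate so that $u^\star=0$, and let $v:=F(h)$. Minimality gives $\|Pv-h\|\le\|h\|$, hence $\|v\|\le L\|Pv\|\le2L\|h\|$.

For $s\in S$, flatness provides elements of $\mathcal N$ at distance $O(\lambda^2)$ from $\lambda s$. Applying transversality to them and letting $\lambda\to0$ gives $\|s\|\le L\|Ps\|$. We may thus define $Ah\in S$ by requiring that $PAh$ be the orthogonal projection of $h$ onto $PS$. This map is linear and has norm at most $L$.

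Let $\alpha:=L^2\|h\|/\tau$. We must show $\|v-Ah\|\le10L\sqrt\alpha\|h\|$. This is clear for $\alpha>1$, since $\|v-Ah\|\le3L\|h\|$. For $\alpha\le1$, use flatness to choose $s\in S$ and $v'\in\mathcal N$ with $\|v-s\|\le4\alpha\|h\|$ and $\|v'-Ah\|\le\alpha\|h\|$. Since $\|Pv-h\|\le\|Pv'-h\|$, we get $\|Ps-h\|\le\|PAh-h\|+5\alpha\|h\|$. By Pythagoras' theorem,
$$
\|P(s-Ah)\|^2=\|Ps-h\|^2-\|PAh-h\|^2\le(10\alpha+25\alpha^2)\|h\|^2\le36\alpha\|h\|^2 .
$$
Therefore $\|v-Ah\|\le(4\alpha+6L\sqrt\alpha)\|h\|\le10L\sqrt\alpha\|h\|$. ∎

The next lemma describes one epoch from a deterministic starting point. Its first bound will be used at large scales and its second at small scales.

**Lemma 7.** *There is a random linear map $G:T\to T$, determined by the batches, with $\mathbb E\|G\|_{\mathrm{Fro}}^2\le16^{-k}d$, such that for every fixed $h\in T$,*
$$
\mathbb E\|\Psi(t^\star+h)-t^\star\|\le2^{-k}\|h\|+3\varepsilon, \tag{6}
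$$
$$
\mathbb E\|\Psi(t^\star+h)-t^\star-Gh\|\le4L\tau^{-1/2}(\|h\|+3\varepsilon)^{3/2}+2\varepsilon. \tag{7}
$$

*Proof.* Let $t^\star+h_i$ be the iterate after $i$ batches, with $h_0=h$. With $E_i:=P-P_{\boldsymbol z_i}$ and $f_i:=F(t^\star+h_{i-1})-u^\star$, we have
$$
h_i=E_if_i+P_{\boldsymbol z_i}(u-u^\star).
$$
The $i$th batch is independent of $h_{i-1}$, so (3) applies conditionally, with $\sqrt{K/m}\le1/(4L)$. Together with Lemma 6 it gives $(\mathbb E\|h_i\|^2)^{1/2}\le\frac12(\mathbb E\|h_{i-1}\|^2)^{1/2}+\frac54\varepsilon$. Hence
$$
(\mathbb E\|h_i\|^2)^{1/2}\le2^{-i}\|h\|+3\varepsilon, \tag{8}
$$
which proves (6).

Define point values on $S$ by fixing representatives of a basis. Let $G_0$ be the identity, $G_i:=E_iAG_{i-1}$ and $G:=G_k$. By (3), $\mathbb E\|G_ih\|^2\le16^{-i}\|h\|^2$. Summing over an orthonormal basis of $T$ gives the bound on $G$. The remainder $g_i:=h_i-G_ih$ satisfies $g_0=0$ and
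$$
g_i=E_iAg_{i-1}+E_i(f_i-Ah_{i-1})+P_{\boldsymbol z_i}(u-u^\star).
$$
Using (3), Lemma 6, Jensen's inequality and (8), we obtain
$$
\mathbb E\|g_i\|\le\tfrac14\mathbb E\|g_{i-1}\|+\tfrac52L\tau^{-1/2}(\|h\|+3\varepsilon)^{3/2}+\tfrac54\varepsilon .
$$
Summing the geometric series proves (7). ∎

The iterates $t_j$ depend on the batches, so Lemma 7 does not apply to them directly. The random perturbation repairs this. It enlarges the error by a factor of order $d$, which $O(\log d)$ batches compensate.

**Lemma 8.** *With probability at least $1-p/2$, we have $\|t_J-t^\star\|\le\max\{\sigma_J,1000\varepsilon/p\}$.*

*Proof.* Define the events $\Omega:=\{\|G\|_{\mathrm{Fro}}\le1/(8d)\}$ and $H_j:=\{\|t_j-t^\star\|\le\sigma_j\}$. Then $\mathbb P[\Omega^c]\le64d^316^{-k}$, and $H_0$ always holds. Call $h\in T$ *$j$-bad* if $\|\Psi(t^\star+h)-t^\star\|>\sigma_j/2$. If $H_j$ holds and $t_j-t^\star+d\sigma_j\xi_j$ is not $j$-bad, then the step is accepted and $H_{j+1}$ holds.

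Let $\lambda_j$ be the uniform distribution on the ball of radius $(d+1)\sigma_j$ around $0$ in $T$. Condition on the sample and on $\xi_0,\dots,\xi_{j-1}$. On $H_j$, the vector $t_j-t^\star+d\sigma_j\xi_j$ is uniform on a ball of radius $d\sigma_j$ inside this ball. Its density with respect to $\lambda_j$ is therefore at most $(1+1/d)^d\le3$. Since $\lambda_j$ is deterministic, Fubini's theorem gives
$$
\mathbb P[\Omega\cap H_j\cap H_{j+1}^c]\le3\int\mathbb P[\Omega\cap\{h\text{ is $j$-bad}\}]\,\mathrm d\lambda_j(h). \tag{9}
$$

Suppose that $\sigma_j\ge3\varepsilon$, and fix $h$ with $\|h\|\le2d\sigma_j$. By (6) and Markov's inequality, the integrand is at most $4d2^{-k}+6\varepsilon/\sigma_j$. On $\Omega$ we also have $\|Gh\|\le\sigma_j/4$, so $h$ can be $j$-bad only if the remainder in (7) exceeds $\sigma_j/4$. This has probability at most $16L(3d)^{3/2}\sqrt{\sigma_j/\tau}+8\varepsilon/\sigma_j$. The integrand is thus bounded by
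$$
\min\{a,a'2^{-j/2}\}+\frac{8\varepsilon}{\sigma_j},\qquad a:=4d2^{-k},\quad a':=84Ld^{3/2}\sqrt{\Delta/\tau}.
$$
The first term is summable over all scales:
$$
\sum_{j\ge0}\min\{a,a'2^{-j/2}\}\le a\big(2\log_2(a'/a)+5\big)\le Cd2^{-k}(k+\log d+\Lambda).
$$

Let $j^*$ be the minimum of $J$ and the first index with $\sigma_j<200\varepsilon/p$, where $j^*=\infty$ is allowed. Then $\sum_{j<j^*}24\varepsilon/\sigma_j\le p/4$. Summing (9), we find that $H_j$ holds for all finite $j\le j^*$, except with probability
$$
64d^316^{-k}+Cd2^{-k}(k+\log d+\Lambda)+p/4 .
$$
By (4), $k\ge\frac{C_1}{34}\log(d\Lambda/p)-1$, so this is at most $p/2$ for large $C_1$.

Outside the exceptional event, $\|t_{j^*}-t^\star\|\le\sigma_{j^*}$, by passing to the limit if $j^*=\infty$. This is the claim if $j^*=J$. Otherwise, the remaining steps move the iterate by at most $\sum_{j\ge j^*}2\sigma_j=4\sigma_{j^*}$, and $\|t_J-t^\star\|\le5\sigma_{j^*}\le1000\varepsilon/p$. ∎

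We now return to manifolds. Let $\mathcal M$ be a closed subset of a finite-dimensional subspace of $L^2$, whose dimension will not enter any bound. We call $\mathcal M$ *$R$-regular* at $v$ if $\operatorname{rch}(\mathcal M,v)\ge R$ and $\mathcal M\cap B(v,R)$ is a manifold. In this case,
$$
\operatorname{dist}(v'-v,\mathbb T_v\mathcal M)\le\frac{\|v'-v\|^2}{2R}\qquad\forall v'\in\mathcal M \tag{10}
$$
by [Fed59, Theorem 4.8(7) and (12)]; see also [Tru22, Proposition 13.1]. The closure of the set $\mathcal N$ in Theorem 2 is $r$-regular at $u_{\mathcal M}$. This remark and the following proposition are proved in Appendix A.

**Proposition 9.**

1. *If $\mathcal M$ is $R$-regular at $u^\star$ and $\mathcal M\cap B(u^\star,R)\subseteq\mathcal N\subseteq\mathcal M$, then $\mathcal N$ is $(R/20)$-flat at $u^\star$.*
2. *If $\mathcal N$ is $\tau$-flat at $u^\star$ and $\operatorname{dist}(v-u^\star,T)\le\tau/16$ for all $v\in\mathcal N$, then $\mathcal N$ is $2$-transversal at $u^\star$.*

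**Theorem 10.** *Let $u\in L^2$ and run the algorithm with $L=2$ and $J=\infty$. Each of the following bounds holds with probability at least $1-p$.*

1. *Let $\mathcal M$ be $r$-regular at $u_{\mathcal M}$. Take $\mathcal N=\mathcal M\cap\bar B(u_{\mathcal M},r)$, $\Delta=2r$ and $T=\mathbb T_{u_{\mathcal M}}\mathcal M$. If $n\ge CK\log(d/p)$, then*
$$
\|u-\hat u\|\le\Big(1+C\sqrt{K\log(1/p)/n}\Big)\|u-u_{\mathcal M}\| .
$$
2. *Let $\mathcal M$ be $R$-regular at $v_0$ and let $r=R/800$. Take $\mathcal N=\mathcal M\cap\bar B(v_0,2r)$, $\Delta=4r$ and $T=\mathbb T_{v_0}\mathcal M$. If $n\ge CK\log(d/p)$, then*
$$
\|u-\hat u\|\le7\operatorname{dist}\big(u,\mathcal M\cap\bar B(v_0,r)\big).
$$
3. *Let $\mathcal N=\mathcal M$ be $R$-regular at every point, with diameter at most $\Delta$, where $\Delta\ge R$. Let $T$ be any space with $\sup_{v\in\mathcal M}\operatorname{dist}(v,T)\le R/640$. If $n\ge CK\log\big(d(1+\log(\Delta/R))/p\big)$, then*
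$$
\|u-\hat u\|\le7\|u-u_{\mathcal M}\| .
$$

*Proof.* For the first statement, take $u^\star=u_{\mathcal M}$. Proposition 9.1 gives flatness with $\tau=r/20$. By (10), $\operatorname{dist}(v-u^\star,T)\le\frac12\|v-u^\star\|$ on $\mathcal N$, which implies $2$-transversality. First-order optimality gives $P(u-u_{\mathcal M})=0$. Since $\Lambda$ is an absolute constant, (5) proves the claim.

For the second, let $u^\star$ be a nearest point to $u$ in $\mathcal M\cap\bar B(v_0,r)$. Since $B(u^\star,r)\subseteq B(v_0,2r)$, the set $\mathcal M$ is $r$-regular at $u^\star$, and $\mathcal N$ is flat there with $\tau=r/20$. Applying (10) twice at $v_0$ gives
$$
\operatorname{dist}(v-u^\star,T)\le\frac{4r^2+r^2}{2R}=\frac\tau{16}\qquad\forall v\in\mathcal N .
$$
Proposition 9.2 and Theorem 5 now apply.

For the third, take $u^\star=u_{\mathcal M}$ and $\tau=R/20$. Then $\operatorname{dist}(v-u^\star,T)\le R/320=\tau/16$ on $\mathcal M$, and we conclude in the same way. ∎

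The first statement covers the whole range $r\le R$ of Theorem 2. In the other two, the input of the algorithm and the weight (2) are independent of $u$.

A quasi-optimal estimator must recover elements of the model class exactly. This requirement alone forces the sample size (4), as we prove in Appendix B.

**Theorem 11.** *Let $K\ge d\ge2$ and $p\le1/64$, let $\rho$ be uniform on $[0,1]$, and let $w\equiv1$. There is a space $T$ of dimension $d$ and variation constant $K$ for which the following holds. Consider any randomised estimator that recovers each $u\in\mathcal N$ from $n$ sample points with probability at least $1-p$.*

1. *If $\mathcal N$ is a ball in $T$, then $n\ge\frac13K\log(d/p)$. For $K=d$, the bound $n\ge\frac13d\log(d/p)$ holds for every sampling density.*
2. *For all $L\ge3$ and $\ell\in\mathbb N$, there is a finite set $\mathcal N$, which is $L$-transversal and $\tau$-flat at each of its points with $\Delta/\tau=\frac12\sqrt d\,4^\ell$, for which $n\ge\frac1{23}L^2K\log(d\ell/p)$.*

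The first bound matches Theorems 10.1 and 10.2. The second matches (4) whenever $\ell\ge\log L$. Letting $\ell\to\infty$ shows that flatness cannot be dropped from Theorem 5.

**Remark 12.** Independent, centred observation noise of variance $\varsigma^2$ is covered by replacing $Y$ with $Y\times\mathbb R$ and $u(y)$ with $u(y)+z$. This leaves the first term in (5) unchanged and replaces $\|u-u^\star\|$ in the second by $(\|u-u^\star\|^2+\varsigma^2)^{1/2}$.

**Example 13** (Tensor trains). Let $\rho$ be a product of $M$ measures and consider a tensor product of $M$ univariate spaces of dimension $q$. Let $\mathcal M$ consist of the tensors whose $i$th unfolding has rank at most $k_i$, for $i\in[M-1]$. The tensors with exactly these ranks form a manifold of dimension $d\le Mq\max_ik_i^2$ [HRS12]. For such a tensor $v$, let $\sigma(v)$ be the smallest nonzero singular value of its unfoldings. We claim that $\mathcal M$ is $R$-regular at every such tensor $v_0$, with
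$$
R=\frac{\sigma(v_0)}{4\sqrt M}.
$$

By [LOV15], the normal projection at a point $x$ of the manifold is the sum of the mutually orthogonal projections $(U_{i-1}-U_i)(1-W_i)$, $i\in[M-1]$. Here $U_i$ and $W_i$ project onto the column and row spaces of the $i$th unfolding of $x$, and $U_0=1$. For another point $v$, the unfoldings satisfy
$$
(1-U_i)\,v\,(1-W_i)=(1-U_i)(v-x)\,v^+(v-x)(1-W_i),
$$
where $v^+$ is the pseudoinverse (cf. [WCCL16]). Hence $\operatorname{dist}(v-x,\mathbb T_x\mathcal M)\le\sqrt M\|v-x\|^2/\sigma(v)$.

Suppose that $z\in B(v_0,R)$ has nearest points $x\ne v$. Both lie within $\sigma(v_0)/2$ of $v_0$, so they have the exact ranks and $\sigma(v)\ge\sigma(v_0)/2$. Since $z-x$ is normal at $x$, we obtain the contradiction
$$
\|v-x\|^2=2\langle z-x,v-x\rangle<\frac{4R\sqrt M}{\sigma(v_0)}\|v-x\|^2=\|v-x\|^2 .
$$
This proves the claim. With the weight (2), an initial guess within $\sigma(v_0)/(3200\sqrt M)$ of $u_{\mathcal M}$ therefore yields a quasi-optimal approximation from $O(d\log d)$ points. No incoherence assumption is needed.

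On neighbourhoods of this size, the variation constant itself can be exponential. Take $Y=[q]^M$ with the uniform measure, all ranks equal to one, $v_0=1$, $r\le1$ and $q\ge1+2M/r^2$. For $y\in Y$, let
$$
f_i:=\frac{q\mathbf 1_{\{y_i\}}-1}{\sqrt{q-1}}\qquad\text{and}\qquad v:=\bigotimes_{i=1}^M\Big(1+\frac{r f_i}{\sqrt{2M}}\Big).
$$
Then $\|v-1\|^2\le e^{r^2/2}-1<r^2$ and $v(y)\ge2^M$. So the variation constant of $\{1\}-(\mathcal M\cap B(1,r))$ is at least $(2^M-1)^2$ for every weight function. For $r=R/800$ and $q$ of order $M^2$, every sample bound proportional to this constant is exponential in $M$, whereas Theorem 10 requires $O(M^3\log M)$ points.

## 4 Discussion

On a neighbourhood whose radius is comparable to the reach, quasi-optimal approximation is possible with the sample size known for the tangent space. The normal term in Theorem 2 is the price of controlling all elements of the neighbourhood simultaneously, and a randomly perturbed descent method does not have to pay it. This gives a rigorous counterpart to the heuristic in [Tru22, Remark 18], even where the variation constant of the neighbourhood is exponentially large.

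We have counted evaluations of $u$. For finite $J$, the algorithm also evaluates $F$ a total of $Jk+k'+1$ times, and we have not analysed the cost of this map for particular model classes. We do not know whether the random perturbations are necessary. It also remains open whether dependent sample points can remove the factor $\log d$, as they can for linear spaces.

## A Appendix: Proof of Proposition 9

We first justify passing to the closure in Theorem 2. Every $z\in B(u_{\mathcal M},r)$ has a nearest point in $\mathcal N$, so the closure adds no point of this ball. If $z$ had a further nearest point $b\in\operatorname{cl}(\mathcal N)\setminus\mathcal N$, then the points of the open segment from $z$ to $b$ would have no nearest point in $\mathcal N$. This is impossible near $z$. Hence $\operatorname{cl}(\mathcal N)$ is $r$-regular at $u_{\mathcal M}$.

For the proposition, translate so that $u^\star=0$.

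**1.** This is a version of [Tru22, Proposition 13] with an explicit radius. Rescale so that $R=1$. Let $S:=\mathbb T_0\mathcal M$, with orthogonal projection $\Pi$. The first flatness inequality follows from (10). The second is trivial if $S=\{0\}$ or $\|s\|\ge1/20$, because $0\in\mathcal N$. For $0<\beta\le1/20$, define
$$
f(\beta):=\max\{\operatorname{dist}(s,\mathcal M):s\in S,\ \|s\|=\beta\}.
$$
This function is continuous, and $f(\beta)/\beta\to0$ as $\beta\to0$. We claim that
$$
f(\beta)\le\beta/2\quad\Longrightarrow\quad f(\beta)\le\tfrac94\beta^2 . \tag{11}
$$
Since $\frac94\beta<\frac12$, the claim shows that $f(\beta)/\beta$ never equals $1/2$. By continuity, $f(\beta)\le\frac94\beta^2$ then holds on the whole interval. The nearest points involved lie in $B(0,1)$, and hence in $\mathcal N$, so the second flatness inequality follows.

To prove (11), let $s\in S$ have norm $\beta$, let $a\in\mathcal M$ be its nearest point, and put $\nu:=s-a$. Then $\|a\|\le\frac32\beta$, the set $\mathcal M$ is $0.9$-regular at $a$, and $\nu\perp\mathbb T_a\mathcal M$. Choose $s'\in S$ of norm $\beta$ with $\langle\nu,s'\rangle=\beta\|\Pi\nu\|$, and $b\in\mathcal M$ with $\|b-s'\|\le\beta/2$. Then $\|b-a\|\le3\beta$. Applying (10) at $a$ to the points $b$ and $0$ gives
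$$
\beta\|\Pi\nu\|=\langle\nu,s'-b\rangle+\langle\nu,b-a\rangle+\langle\nu,a\rangle\le\|\nu\|\Big(\frac\beta2+\frac{9\beta^2+\frac94\beta^2}{1.8}\Big)\le\frac{13}{16}\beta\|\nu\| .
$$
Consequently, by (10) at $0$,
$$
\|\nu\|\le2\|\nu-\Pi\nu\|=2\|a-\Pi a\|\le\|a\|^2\le\tfrac94\beta^2 .
$$

**2.** Let $Q:=1-P$. Every $s\in S$ of norm $\tau/4$ lies within $\tau/16$ of $\mathcal N$, so $\|Qs\|\le\tau/8$. By homogeneity, $\|Qs\|\le\frac12\|s\|$ on $S$.

Let $v\in\mathcal N$. If $\|v\|\le\tau/4$, projecting $v$ onto $S$ gives $\|Qv\|\le\frac12\|v\|+\|v\|^2/\tau\le\frac34\|v\|$. Otherwise, $\|Qv\|\le\tau/16\le\frac14\|v\|$. In both cases $\|Pv\|\ge\frac12\|v\|$. ∎

## B Appendix: Proof of Theorem 11

Choose disjoint sets $Y_1,\dots,Y_d$ of measure $1/K$, and let $T$ be spanned by their indicators. Its variation constant is $K$.

In both parts, we draw $u\in\mathcal N$ as a combination of indicators whose coefficients are determined by independent fair bits, with distinct bit patterns giving distinct functions. If one of the underlying sets contains no sample point, its bit is independent of the data. Any estimator then fails with conditional probability at least $1/2$. The probability $\pi$ that some set is missed must therefore satisfy $\pi\le2p$. We use repeatedly that $1-x\ge4^{-x}$ on $[0,\frac12]$.

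**1.** This is the coupon collector argument. Let $u$ be the centre of the ball plus a small multiple of $\sum_i\omega_i\mathbf 1_{Y_i}$, and let $Z$ count the missed sets $Y_i$. Then
$$
\mathbb EZ\ge d(1-1/K)^n\ge d4^{-n/K}.
$$
For $K=d$, this holds for every sampling density by Jensen's inequality. The events of missing two distinct sets are negatively correlated, so $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. The Cauchy–Schwarz inequality gives $\pi\ge\mathbb EZ/(1+\mathbb EZ)$. Hence $\mathbb EZ\le8p$, and $4^{n/K}\ge d/(8p)\ge\sqrt{d/p}$, which proves the claim.

**2.** Let $\beta:=4/L^2\le\frac12$. In each $Y_i$, choose subsets $A_{i1},\dots,A_{i\ell}$ that are independent and have probability $\beta$ under the normalised measure on $Y_i$. Put $\alpha:=\sqrt{\beta/K}=\|\mathbf 1_{A_{ij}}\|$ and
$$
\mathcal N:=\Big\{\sum_{i\in[d]}\sum_{j\in[\ell]}\omega_{ij}4^{-j}\mathbf 1_{A_{ij}}:\omega_{ij}\in\{0,1\}\Big\}.
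$$
Let $f$ be the restriction to $Y_i$ of a difference of two elements, and suppose that $j$ is the first index at which their bits differ on $Y_i$. Summing the geometric tail gives
$$
\tfrac23\,4^{-j}\alpha\le\|f\|\le\tfrac43\,4^{-j}\alpha\qquad\text{and}\qquad\|Pf\|\ge\tfrac23\,4^{-j}\alpha\sqrt\beta .
$$
Adding squares over $i$ shows that $\mathcal N$ is $L$-transversal at every point. Its diameter is at most $\Delta:=\frac13\sqrt d\,\alpha$. Its points are separated by $\tau:=\frac23\,4^{-\ell}\alpha$, so it is $\tau$-flat with $S=\{0\}$.

Let $n_i$ be the number of sample points in $Y_i$. Given these numbers, the sets $A_{ij}$ are missed independently, with probabilities $(1-\beta)^{n_i}\ge4^{-\beta n_i}$. With probability at least $1/2$, we have $\sum_in_i\le2nd/K$. Jensen's inequality then gives
$$
2p\ge\pi\ge\tfrac12\Big(1-\exp\big(-d\ell\,4^{-2\beta n/K}\big)\Big).
$$
It follows that $d\ell\,4^{-2\beta n/K}\le8p$. Thus $4^{8n/(L^2K)}\ge\sqrt{d\ell/p}$, and $n\ge\frac1{23}L^2K\log(d\ell/p)$. ∎
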